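\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\APS}{\operatorname{APS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Truthful-in-Expectation Mechanism with Constant\\
AnyPrice-Share Guarantee for Arbitrary Entitlements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of indivisible goods to strategic agents with
private additive valuations and arbitrary public entitlements. For equal
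entitlements, Ma, Tao, and Wang (2026) designed a truthful-in-expectation
(TIE) mechanism that is ex-ante envy-free and always gives each agent a
constant fraction of her maximin share. We determine, up to a constant
factor, what is possible for arbitrary entitlements, with the anyprice share
(APS) as the benchmark. For every $\eps\in(0,1]$, we give a polynomial-time
TIE mechanism that is ex-ante $(1-\eps)$-envy-free in the weighted sense and
gives each agent at least $\eps/8000$ of her APS in every outcome. The linear
dependence on $\eps$ is optimal: for $\eps<1$, no ex-ante
$(1-\eps)$-envy-free rule, truthful or not, guarantees more than $\eps$ of the
APS. Thus exact ex-ante envy-freeness excludes every constant guarantee, any
fixed relaxation permits one, and truthfulness costs at most a constant factor
along the whole trade-off.
\end{abstract}

\tableofcontents

\section{Introduction}

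The parties to a fair division often have unequal claims. Heirs inherit
different fractions of an estate, partners own different stakes in a firm, and
political parties win different numbers of seats. The standard model gives
each agent $i$ an \emph{entitlement} $b_i>0$, with $\sum_i b_i=1$. When the
goods are indivisible, she cannot always receive a $b_i$ fraction of their
total value, and a more modest benchmark is needed.

For equal entitlements, the usual benchmark is the \emph{maximin share} (MMS)
of Budish~\cite{Bud11}. For arbitrary entitlements, Babaioff, Ezra, and
Feige~\cite{BEF24} introduced the \emph{anyprice share} (APS). It is the value
that an agent can buy with budget $b_i$ when an adversary sets prices that sum
to one. The APS is at least the MMS when entitlements are equal, and for
additive valuations every agent can be given $3/5$ of her APS~\cite{BEF24}.

Such guarantees presuppose that the valuations are known. If they must be
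reported, the allocation rule should make honesty optimal. Deterministic rules
that do so and allocate all goods give no constant fraction of the MMS even to
two agents~\cite{ABCM17}. Recent work therefore studies mechanisms that are
\emph{truthful-in-expectation} (TIE), while still demanding fairness in every
outcome. For $n$ equally entitled additive agents, Bu and Tao~\cite{BT25}
obtained $1/n$ of the MMS, Babaioff, Feige, and Manaker Morag~\cite{BFM26}
obtained $\Omega(1/\log n)$, and Ma, Tao, and Wang~\cite{MTW26} obtained $1/6$
together with ex-ante envy-freeness.

Equality of entitlements matters to these results. If one of $n$ equally
entitled agents leaves with one good, the MMS of the others does not decrease.
If an agent with a tiny entitlement leaves with one good, the APS of another
agent can drop to zero. Yet ex-ante fairness requires that the tiny agent
sometimes receive that good. Feige~\cite[Appendix~B]{Fei26} points to this
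obstacle, which is present even without incentives. We ask the following.
\begin{quote}
\emph{Can a TIE mechanism guarantee a constant share in every outcome under
arbitrary entitlements, and how much ex-ante fairness can it keep?}
\end{quote}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Result & Entitlements & Incentives & Ex-post fairness & Ex-ante fairness\\
\midrule
\cite{BT25} & equal & TIE & $1/n$-MMS & envy-free\\
\cite{BFM26} & equal & TIE & $\Omega(1/\log n)$-MMS & proportional\\
\cite{MTW26} & equal & TIE & $1/6$-MMS & envy-free\\
\cite{BEF24} & arbitrary & none & $3/5$-APS & none\\
\addlinespace
Theorem~\ref{thm:main} & arbitrary & TIE & $\eps/8000$-APS & $(1-\eps)$-envy-free\\
Theorem~\ref{thm:upper} & arbitrary & none & at most $\eps$-APS & $(1-\eps)$-envy-free\\
\bottomrule
\end{tabular}
\caption{Guarantees for additive valuations over indivisible goods.}
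\label{tab:comparison}
\end{table}

\subsection{Our contribution}

We answer both parts of the question up to a constant factor; see
Table~\ref{tab:comparison}. Envy is measured per unit of entitlement
(Definition~\ref{def:fair}).

\begin{theorem}[Main theorem]\label{thm:main}
Consider $m$ indivisible goods and $n$ agents with nonnegative additive
valuations and arbitrary public entitlements. For every $\eps\in(0,1]$ there
is a TIE mechanism that allocates all goods, is ex-ante $(1-\eps)$-envy-free
and ex-ante $(1-\eps/2)$-proportional, and satisfies
\[
 v_i(A_i)\ \ge\ \frac{\eps}{8000}\,\APS_i
\]
for every agent $i$ and every allocation $A$ in its support. For rational
input, its lottery can be computed explicitly in polynomial time.
\end{theorem}

To our knowledge, this is the first truthful mechanism with a constant ex-post
APS guarantee for general additive valuations and arbitrary entitlements. The
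factor does not depend on $n$, on $m$, or on the ratios between entitlements.
When entitlements are equal, the mechanism is exactly ex-ante envy-free. The
constant is not optimized, and in that special case it is far below the $1/6$
of~\cite{MTW26}.

The relaxation of envy-freeness is unavoidable, and its effect on the ex-post
guarantee is of the right order.

\begin{theorem}[Tightness]\label{thm:upper}
Let $0<\eps<1$. For every $\alpha>\eps$, there are entitlements and additive
valuations for which no lottery is both ex-ante $(1-\eps)$-envy-free and
$\alpha$-APS ex-post, even if goods may be discarded. The same holds for
ex-ante $(1-\eps)$-proportionality and every $\alpha>\sqrt\eps$.
\end{theorem}

Hence the best APS factor compatible with ex-ante $(1-\eps)$-envy-freeness is
$\Theta(\eps)$, with or without truthfulness. Theorem~\ref{thm:upper} also
shows that exact ex-ante proportionality excludes every constant factor. The
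three earlier TIE mechanisms in Table~\ref{tab:comparison} are all ex-ante
proportional, so no extension that keeps this property can have a constant APS
guarantee.

\subsection{Technical overview}

For additive valuations, incentives and ex-ante fairness depend only on the
probability $x_{ig}$ that agent $i$ receives good $g$. As
in~\cite{BT25,BFM26,MTW26}, we first fix these probabilities and then look for
a lottery that realizes them with fair allocations only.

\paragraph{Part 1: an asymmetric fractional rule.}
Agent $i$ nominates roughly her $1/b_i$ best goods. She starts with a $b_i$
fraction of everything, and on each good she nominates she takes a little more
from every other agent. In the rule of~\cite{MTW26}, these transfers cancel
when both agents nominate the good. In ours, the agent with the shorter list
takes more per good, while the agent with the longer list takes more in total.
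Each therefore gains probability on her own list whenever the two lists differ,
whether in content or in length.

\paragraph{Part 2: all critical agents have the same scale.}
Call a good \emph{high} for an agent if it alone meets her target. Standard
rounding serves an agent whose high goods have total probability at least one.
It also serves an agent whose other goods carry enough value. We call the
remaining agents \emph{critical}. A critical agent has gained almost nothing
from the transfers. This forces the agents holding most of the entitlement to
nominate nearly the same goods as she does (Lemma~\ref{lem:consensus}).
However many scales of entitlement there are, the critical agents thus occupy
only one, and their high goods are all close to a single set $H$.

\paragraph{Part 3: rounding across scales.}
We round in two stages. The first stage assigns goods in $H$ and a bounded
number of other goods, and determines which critical agents need compensation.
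The second stage compensates them. This follows~\cite{MTW26}, but the agents at
other scales raise two new difficulties. An agent with a much larger
entitlement may have all her value in the goods assigned first. We serve such
agents entirely in the first stage. Agents with much smaller entitlements may
be so numerous that their single goods would exhaust the goods needed for
compensation. We keep most of their probability fractional until the second
stage, and use a switching argument (Lemma~\ref{lem:switch}) to steer it away
from the assigned goods without changing its mean.

\subsection{Related work}

\paragraph{Truthful mechanisms.}
Our starting point is the top-set rule of Ma, Tao, and Wang~\cite{MTW26}. It
belongs to a family that Freeman, Witkowski, Vaughan, and
Pennock~\cite{FWVP24} obtain from the wagering mechanisms of Lambert et
al.~\cite{Lam08}. From~\cite{MTW26} we also take the distinction between high
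and low goods, the dummy variables and the prefix constraints on them, the cap
on reservations outside a popular set, and the final completion of marginals.
The asymmetric transfers, the reduction to one scale, and the treatment of the
other scales are new. Babaioff and Frosh~\cite{BF26} show that TIE mechanisms
cannot exceed $9/10$ of the MMS for any $n\ge3$ equally entitled agents.

\paragraph{Share-based fairness.}
Babaioff and Feige~\cite{BF25} show that, for additive goods, each agent can be
given half of every feasible share at once. They also show that their ex-post
and ex-ante guarantees for goods cannot be combined. Theorem~\ref{thm:upper} is
a quantitative incompatibility of this kind for the APS.

\paragraph{Randomized allocations with unequal entitlements.}
Aziz, Ganguly, and Micha~\cite{AGM23} and Hoefer, Schmalhofer, and
Varricchio~\cite{HSV24} combine ex-ante weighted envy-freeness with ex-post
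guarantees that hold up to one good. Ezra and Garbuz~\cite{EG26} combine
ex-ante guarantees with ex-post shares by omitting some agents or by reducing
entitlements. These results do not impose truthfulness. Our guarantee applies
to every agent at her full entitlement; an arbitrarily small reduction of an
entitlement can reduce the APS to zero.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} contains the model and the rounding tools.
Section~\ref{sec:rule} carries out Parts~1 and~2, and Section~\ref{sec:impl}
carries out Part~3. Section~\ref{sec:proof} proves both theorems.
Section~\ref{sec:necessity} explains the choice of rule and of benchmark.

\section{Preliminaries}\label{sec:prelim}

Let $N$ be a set of $n$ agents and $M$ a set of $m\ge1$ goods. Agent $i$ has a
public entitlement $b_i>0$, with $\sum_i b_i=1$, and a private additive
valuation $v_i\colon2^M\to\mathbb R_{\ge0}$. An \emph{allocation} is a
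partition $(A_i)_{i\in N}$ of $M$. In a \emph{suballocation}, some goods may be
left unassigned. A \emph{fractional allocation} is a nonnegative matrix
$x=(x_{ig})$ whose columns sum to one. In a \emph{fractional suballocation},
they sum to at most one. We write $x_i(S)=\sum_{g\in S}x_{ig}$ and
$v_i(x_j)=\sum_g v_i(g)x_{jg}$.

A \emph{lottery} is a distribution over allocations. It \emph{implements} $x$
if $\Pr[g\in A_i]=x_{ig}$ for all $i$ and $g$, in which case
$\E[v_i(A_j)]=v_i(x_j)$. A \emph{mechanism} maps reported additive valuations
to a lottery. It is \emph{TIE} if reporting $v_i$ maximizes $\E[v_i(A_i)]$ for
every agent $i$ and all reports of the other agents.

\subsection{Fairness}

We use the following equivalent form of the APS from~\cite{BEF24}.

\begin{definition}[Anyprice share]
$\APS_i$ is the largest $z$ for which there is a random bundle $S\subseteq M$
such that $v_i(S)\ge z$ always and $\Pr[g\in S]\le b_i$ for every good $g$.
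\end{definition}

\begin{definition}[Fairness guarantees]\label{def:fair}
A lottery is \emph{$\alpha$-APS ex-post} if $v_i(A_i)\ge\alpha\APS_i$ for every
$i$ and every $A$ in its support. It is \emph{ex-ante $\rho$-envy-free} if
\[
 \frac{\E[v_i(A_i)]}{b_i}\ \ge\ \rho\,\frac{\E[v_i(A_j)]}{b_j}
 \qquad\text{for all }i,j,
\]
and \emph{ex-ante $\rho$-proportional} if $\E[v_i(A_i)]\ge\rho\,b_iv_i(M)$ for
all $i$. A mechanism has one of these properties if its lottery has it at every
profile.
\end{definition}

We replace the APS by a quantity that is easy to compute. Let
\[
 t_i=\min\{\lceil1/b_i\rceil,\ m\},
\]
and let $T_i^h$ be the set of agent $i$'s $h$ best goods, with ties broken by a
fixed order. If $m<1/b_i$, put $\tau_i=0$. Otherwise put
\begin{equation}\label{eq:tau}
 \tau_i=\min_{0\le h<t_i}\frac{v_i(M\setminus T_i^h)}{t_i-h}.
\end{equation}
This is the truncated proportional share of~\cite{BEF22} for $t_i$ equally
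entitled agents.

\begin{lemma}\label{lem:aps}
$\APS_i\le2\tau_i$ for every agent $i$.
\end{lemma}
\begin{proof}
Let $S$ be a random bundle attaining $\APS_i$, and let $X$ be a set of
$h<1/b_i$ goods. Then $S$ avoids $X$ with probability at least $1-hb_i>0$.
Therefore $v_i(M\setminus X)\ge\APS_i$, and also
\[
 b_i\,v_i(M\setminus X)\ge\E[v_i(S\setminus X)]\ge(1-hb_i)\APS_i .
\]
If $m<1/b_i$, taking $X=M$ gives $\APS_i=0$. Otherwise every $h<t_i$ satisfies
$h<1/b_i$, and adding the two bounds gives
$2v_i(M\setminus T_i^h)\ge(1+1/b_i-h)\APS_i\ge(t_i-h)\APS_i$.
\end{proof}

Call agent $i$ \emph{active} if $\tau_i>0$. Only active agents need an ex-post
guarantee. An active agent has $t_i=\lceil1/b_i\rceil$, so
\begin{equation}\label{eq:active}
 t_i-1<1/b_i\le t_i .
\end{equation}

\subsection{Rounding with two laminar families}

The tools of this subsection are known. A family of sets is \emph{laminar} if
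any two of its members are disjoint or nested.

\begin{lemma}[Budish, Che, Kojima, and Milgrom~\cite{BCKM13}]\label{lem:tu}
Let $z\in[0,1]^E$ for a finite set $E$, and let $\mathcal F$ be the union of
two laminar families of subsets of $E$. There is a random vector
$y\in\{0,1\}^E$ with mean $z$ such that, always,
\[
 \Bigl\lfloor\sum_{e\in F}z_e\Bigr\rfloor\le\sum_{e\in F}y_e
 \le\Bigl\lceil\sum_{e\in F}z_e\Bigr\rceil\qquad\text{for all }F\in\mathcal F.
\]
\end{lemma}

The constraint matrix here is totally unimodular. For rational $z$, a suitable
distribution can be listed in polynomial time; see, for example,
\cite[Appendix~A]{MTW26}. We say that the sets in $\mathcal F$ are
\emph{preserved}.

\begin{lemma}[Rounded prefixes]\label{lem:prefix}
Let $a_1\ge\dots\ge a_r\ge0$. If a rounding $y$ of $z\in[0,1]^r$ preserves
every prefix $\{1,\dots,\ell\}$, then
$|\sum_\ell a_\ell y_\ell-\sum_\ell a_\ell z_\ell|\le a_1$.
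\end{lemma}
\begin{proof}
With $a_{r+1}=0$, the difference equals
$\sum_\ell(a_\ell-a_{\ell+1})\sum_{e\le\ell}(y_e-z_e)$. Each inner sum lies in
$[-1,1]$.
\end{proof}

\begin{lemma}[Completion, as in~\cite{MTW26}]\label{lem:complete}
Suppose that a random suballocation has mean $\bar x\le x$, where $x$ is a
fractional allocation. Its unassigned goods can be assigned so that the
resulting lottery implements $x$.
\end{lemma}
\begin{proof}
Good $g$ is unassigned with probability $e_g=\sum_i(x_{ig}-\bar x_{ig})$. In
that event, give it to agent $i$ with probability $(x_{ig}-\bar x_{ig})/e_g$.
\end{proof}

\subsection{The switching lemma}

The next lemma lets an agent avoid a random set of goods while keeping her
marginals exactly.

\begin{lemma}\label{lem:switch}
Let $\omega$ have a distribution $\pi$ with finite support, let
$R(\omega)\subseteq M$, and let $\lambda$ be a probability vector on $M$.
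Suppose that
\[
 \Pr[g\in R(\omega)]\le\tfrac12\quad\text{whenever }\lambda_g>0,
 \qquad\text{and}\qquad
 \lambda(R(\omega))\le\tfrac18\quad\text{for all }\omega .
\]
Then there are probability vectors $\lambda^\omega\le4\lambda$, with
$\lambda^\omega$ supported outside $R(\omega)$, such that
$\E[\lambda^\omega]=\lambda$.
\end{lemma}
\begin{proof}
Give the pair $(\omega,g)$ the initial mass $\pi_\omega\lambda_g$, and ignore
pairs of mass zero. Call the pair \emph{blocked} if $g\in R(\omega)$. The
blocked pairs have total mass at most $1/8$.

A \emph{partner} of a blocked pair $(\omega,g)$ is a pair $(\omega',g')$ such
that none of $(\omega',g')$, $(\omega,g')$, $(\omega',g)$ is blocked. The
partners of $(\omega,g)$ have total initial mass
$Z(\omega,g)\ge1-\frac18-\frac18-\frac12=\frac14$. For every blocked pair and
each of its partners, subtract
\[
 \frac{\pi_\omega\lambda_g\,\pi_{\omega'}\lambda_{g'}}{Z(\omega,g)}
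\]
from both $(\omega,g)$ and $(\omega',g')$, and add it to both $(\omega,g')$ and
$(\omega',g)$.

These switches keep both marginals and empty every blocked pair. Relative to
its initial mass, an unblocked pair loses at most $4\cdot\frac18$ as a partner.
It gains at most $4\cdot\frac18$ in the role $(\omega,g')$ and at most
$4\cdot\frac12$ in the role $(\omega',g)$. Its final mass therefore lies
between $\frac12$ and $\frac72$ times its initial mass. Let $\lambda^\omega_g$
be the final mass of $(\omega,g)$ divided by $\pi_\omega$.
\end{proof}

\section{The fractional rule, deficient agents, and consensus}\label{sec:rule}

Fix $\eps\in(0,1]$ and put $\beta=\eps/4000$. We will give each active agent
$i$ value at least $\beta\tau_i$ in every outcome.

\subsection{The asymmetric top-set rule}

Agent $i$ \emph{nominates} the set $T_i=T_i^{t_i}$. Write
$s_{ig}=\ind[g\in T_i]$. The \emph{asymmetric top-set rule} is
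\begin{equation}\label{eq:x}
 x_{ig}=b_i+\frac\eps2\sum_{k\in N}b_ib_k
 \bigl(\psi_{ik}\,s_{ig}-\psi_{ki}\,s_{kg}\bigr),
 \qquad\text{where}\quad
 \psi_{ik}=\frac12+\frac{\min\{t_i,t_k\}}{2t_i}.
\end{equation}
The coefficient $\psi_{ik}\in(\frac12,1]$ is the rate at which $i$ takes her
nominated goods from $k$. It does not depend on the reports. If $t_i<t_k$, then
$\psi_{ik}>\psi_{ki}$ but $t_i\psi_{ik}<t_k\psi_{ki}$.

\begin{proposition}\label{prop:rule}
The matrix $x$ is a fractional allocation, and
\begin{equation}\label{eq:range}
 \tfrac12b_i\le(1-\tfrac\eps2)b_i\le x_{ig}\le(1+\tfrac\eps2)b_i\le\tfrac32b_i .
\end{equation}
Every mechanism that implements $x$ is TIE, ex-ante $(1-\eps)$-envy-free, and
ex-ante $(1-\eps/2)$-proportional. For equal entitlements it is exactly ex-ante
envy-free.
\end{proposition}
\begin{proof}
The summand in \eqref{eq:x} is antisymmetric in $i$ and $k$, so every column
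sums to one. The term in parentheses lies in $[-1,1]$, which gives
\eqref{eq:range}.

Agent $i$'s report enters $v_i(x_i)$ only through a nonnegative multiple of
$v_i(T_i)$, and the multiplier does not depend on any report. Her true
nominations maximize $v_i(T_i)$ among sets of $t_i$ goods. This proves TIE.

By \eqref{eq:range}, each $v_i(x_j)/b_j$ lies between $(1-\eps/2)v_i(M)$ and
$(1+\eps/2)v_i(M)$. Since $(1-\eps/2)/(1+\eps/2)\ge1-\eps$, both ex-ante
guarantees follow. For equal entitlements, all $\psi_{ik}$ equal one and
$v_i(x_i)-v_i(x_j)=\frac{\eps}{2n}(v_i(T_i)-v_i(T_j))\ge0$.
\end{proof}

\subsection{High goods and deficient agents}

For an active agent $i$, define
\[
 H_i=\{g\in T_i: v_i(g)\ge\beta\tau_i\},\qquad
 d_i=t_i-|H_i|,\qquad \Delta_i=\frac{5d_i}{\eps}.
\]
The goods in $H_i$ are her \emph{high} goods.

\begin{definition}
An active agent $i$ is \emph{secure} if $x_i(H_i)\ge1$, and \emph{deficient}
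otherwise. A deficient agent has \emph{shortfall} $p_i=1-x_i(H_i)$, and her
\emph{low} goods are $L_i=M\setminus H_i$.
\end{definition}

We measure how far the nominations of any agent $k\in N$ are from $H_i$ by
\begin{equation}\label{eq:D}
 D_{ik}=|H_i\setminus T_k|+\frac{\min\{t_i,t_k\}}{t_k}\,|T_k\setminus H_i| .
\end{equation}
The coefficients in \eqref{eq:x} are chosen to make the following lemma hold.

\begin{lemma}[Consensus]\label{lem:consensus}
Every deficient agent $i$ satisfies
\begin{equation}\label{eq:consensus}
 d_i\ge1,\qquad p_i\le\tfrac54b_id_i,\qquad \sum_{k\in N}b_kD_{ik}\le\Delta_i .
\end{equation}
Each of her low goods is worth less than $\beta\tau_i$, and
$v_i(L_i)\ge d_i\tau_i$.
\end{lemma}
\begin{proof}
Fix $k$ and put $\mu=\min\{t_i,t_k\}$. Since $H_i\subseteq T_i$,
\begin{align*}
 2\sum_{g\in H_i}(\psi_{ik}s_{ig}-\psi_{ki}s_{kg})
 &=|H_i|-|H_i\cap T_k|+\mu\Bigl(\frac{|H_i|}{t_i}-\frac{|H_i\cap T_k|}{t_k}\Bigr)\\
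 &=|H_i\setminus T_k|+\mu\Bigl(\frac{|T_k\setminus H_i|}{t_k}-\frac{d_i}{t_i}\Bigr)
 \ \ge\ D_{ik}-d_i .
\end{align*}
Sum \eqref{eq:x} over $H_i$ and use $1\le b_it_i$ from \eqref{eq:active}. This
gives
\[
 0<p_i\le b_it_i-x_i(H_i)
 \le b_i\Bigl(\bigl(1+\tfrac\eps4\bigr)d_i-\tfrac\eps4\sum_kb_kD_{ik}\Bigr).
\]
As $1+\eps/4\le5/4$ and $d_i$ is an integer, all three claims in
\eqref{eq:consensus} follow.

Because $d_i\ge1$, some nominated good is worth less than $\beta\tau_i$, and
hence so is every good outside $H_i$. Finally, $H_i=T_i^h$ for $h=t_i-d_i$, so
\eqref{eq:tau} gives $v_i(L_i)\ge d_i\tau_i$.
\end{proof}

\subsection{Critical agents and the pivot}

\begin{definition}
A deficient agent $i$ is \emph{critical} if $\Delta_i\le t_i/100$, and
\emph{loose} otherwise.
\end{definition}

A loose agent has $d_i>\eps t_i/500=8\beta t_i$. By Lemma~\ref{lem:consensus}
and \eqref{eq:active},
\begin{equation}\label{eq:loose}
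 v_i(L_i)>8\beta t_i\tau_i,
 \qquad\text{and so}\qquad
 \frac{b_i}2\cdot\frac{v_i(L_i)}2>2\beta\tau_i .
\end{equation}
A critical agent has $d_i\le t_i/500$, so $|H_i|\ge0.998\,t_i$.

Suppose that a critical agent exists. Choose one with the smallest $d_i$, call
her the \emph{pivot}, and denote her by $*$. We abbreviate
\[
 H=H_*,\qquad t=t_*,\qquad \Delta=\Delta_*,\qquad D_k=D_{*k}.
\]
Thus $5\le\Delta\le t/100$, and $\Delta\le\Delta_j$ for every critical agent
$j$.

\begin{lemma}[One scale]\label{lem:scale}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item The agents $k$ with $t_k>4t$ have total entitlement at most $1/75$.
\item Every critical agent $j$ has $t_j\le4t$.
\item Every critical agent $j$ has $|H\setminus H_j|\le4\Delta_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j$ be critical and let $c>1$. If $t_k>ct_j$, then
$D_{jk}\ge(t_j/t_k)(t_k-t_j)\ge(1-1/c)t_j$. By \eqref{eq:consensus},
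\begin{equation}\label{eq:tail}
 \sum_{k:\,t_k>ct_j}b_k\le\frac{1}{100(1-1/c)} .
\end{equation}
Taking $j=*$ and $c=4$ proves (a). Taking $c=2$ shows that the agents with
$t_k\le2t_j$ have total entitlement at least $49/50$.

For (b), suppose that $t_j>4t$. The agents with $t_k\le2t$ have total
entitlement at least $49/50$, and each of them has
$D_{jk}\ge|H_j|-t_k\ge0.498\,t_j$. This contradicts
$\sum_kb_kD_{jk}\le t_j/100$.

For (c), every $k$ with $t_k\le2t_j$ satisfies
\[
 |H\setminus H_j|\le|H\setminus T_k|+|T_k\setminus H_j|\le D_k+2D_{jk}.
\]
Multiplying by $b_k$ and summing over these $k$ gives
$\frac{49}{50}|H\setminus H_j|\le\Delta+2\Delta_j\le3\Delta_j$.
\end{proof}

\section{Implementation via total unimodularity}\label{sec:impl}

In Sections~\ref{sec:reserve} and~\ref{sec:compensate}, we assume that a
critical agent exists. We refine the other two kinds of active agents by
comparing them with the pivot.

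A secure agent $i$ is \emph{major} if $t_i\le4t$, and \emph{minor} otherwise.
For every secure agent, define the probability vector
\[
 h_{ig}=\frac{x_{ig}\,\ind[g\in H_i]}{x_i(H_i)}\ \le\ x_{ig}.
\]
For a loose agent $i$, let $U_i$ consist of her $2t$ best low goods, or of all
her low goods if there are fewer. She is \emph{coarse} if
$v_i(U_i)\ge v_i(L_i)/2$, and \emph{fine} otherwise. Table~\ref{tab:kinds}
summarizes how the five kinds will be served. The sets $P$ and $R$ are defined
below.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Kind & First stage & Second stage\\
\midrule
major & one high good & nothing\\
minor & at most one high good, from $P$ & if unserved, one high good outside $P\cup R$\\
critical & at most one high good & if unserved, a $1/(10d_i)$ fraction of $L_i\setminus R$\\
coarse & a $b_i/2$ fraction of $U_i$ & nothing\\
fine & nothing & a $b_i/2$ fraction of $L_i\setminus R$\\
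\bottomrule
\end{tabular}
\caption{The five kinds of active agents. Fractions are rounded within their
stage.}
\label{tab:kinds}
\end{table}

\subsection{Reservations}\label{sec:reserve}

We build a fractional suballocation $z\le x$. First set
\begin{equation}\label{eq:z}
 z_{ig}=
 \begin{cases}
  h_{ig} & \text{if $i$ is major},\\
  x_{ig}\,\ind[g\in H_i] & \text{if $i$ is critical},\\
  \frac12b_i\,\ind[g\in U_i] & \text{if $i$ is coarse}.
 \end{cases}
\end{equation}
Let $u_g$ be the sum of $z_{ig}$ over the agents of these three kinds, and
define the \emph{popular set}
\[
 P=H\cup\{g: u_g>1/4\}.
\]
For a minor agent $i$, set $z_{ig}=h_{ig}\,\ind[g\in P]$. All other rows of $z$
are zero.

\begin{lemma}\label{lem:mass}
We have $\sum_i z_i(M\setminus H)\le6.5\,\Delta$. Every minor agent $i$ has
$b_i\le1/(4t)$ and $h_i(P)\le1/2$.
\end{lemma}
\begin{proof}
A major or critical agent $k$ has $t_k\le4t$, by Lemma~\ref{lem:scale}(b). Her
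row is supported in $T_k$, so \eqref{eq:range} and \eqref{eq:D} give
\[
 z_k(M\setminus H)\le\tfrac32b_k\,|T_k\setminus H|\le6\,b_kD_k .
\]
For a coarse agent $k$, \eqref{eq:loose} gives
$2t\beta\tau_k\ge v_k(U_k)>4\beta t_k\tau_k$, so $t_k<t/2$. Hence
$D_k\ge|H|-t_k\ge t/3$, and her entire row has mass at most
$b_kt\le3b_kD_k$. Summing and applying \eqref{eq:consensus} to the pivot, we
obtain
\[
 \sum_{g\notin H}u_g\le6\Delta,
 \qquad\text{so}\qquad
 |P\setminus H|\le24\Delta\quad\text{and}\quad |P|\le1.24\,t .
\]
By Lemma~\ref{lem:scale}(a), the minor agents add mass at most
$\frac32\cdot\frac1{75}\cdot24\Delta\le\Delta/2$ outside $H$. This proves the
first claim.

A minor agent has $1/b_i>t_i-1\ge4t$ by \eqref{eq:active}. Thus
$h_i(P)\le\frac32b_i|P|\le\frac38\cdot1.24<\frac12$.
\end{proof}

\begin{lemma}[Reservation]\label{lem:reserve}
There is a random suballocation with mean $z$ that has the following properties
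in every outcome. Here $R$ is the set of assigned goods, and an agent is
\emph{unserved} if she receives none of them.
\begin{enumerate}[label=(\Alph*)]
\item Each major agent receives one good. Each minor or critical agent receives
at most one good.
\item Each coarse agent $i$ receives value at least $\beta\tau_i$.
\item $|R\setminus H|\le7\Delta$, and hence $|R|\le2t$.
\item The sum of $1/d_j$ over the unserved critical agents $j$ is at most
$9/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Append to $z$ a dummy coordinate of value $p_j$ for each critical agent $j$.
Apply Lemma~\ref{lem:tu} with the following two families.

The first family contains each agent's row, including her dummy coordinate if
she has one. For each coarse agent $i$, it also contains the prefixes of her
coordinates in $U_i$, in order of decreasing value.

The second family contains each good's column and the union of all columns
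outside $H$. It also contains the prefixes of the dummy coordinates, in order
of increasing $d_j$.

Both families are laminar. The columns of $z$ sum to at most one, so every
outcome is a suballocation. The row of a major or critical agent sums to one,
and the row of a minor agent sums to at most one. This gives (A), and shows
that a critical agent is unserved exactly when her dummy coordinate is
selected.

A coarse agent has $v_i(z_i)\ge2\beta\tau_i$ by \eqref{eq:loose}, and her low
goods are each worth less than $\beta\tau_i$. Lemma~\ref{lem:prefix} gives (B).
By Lemma~\ref{lem:mass}, $|R\setminus H|\le6.5\Delta+1\le7\Delta$, which is
(C). Finally, Lemma~\ref{lem:prefix} and \eqref{eq:consensus} bound the sum in
(D) by
\[
 1+\sum_{j\text{ critical}}\frac{p_j}{d_j}\le1+\frac54\sum_jb_j=\frac94 .
 \qedhere
\]
\end{proof}

\subsection{Compensation}\label{sec:compensate}

Let $\omega$ denote an outcome of Lemma~\ref{lem:reserve}, with assigned set
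$R=R(\omega)$. We define a matrix $w^\omega$ supported outside $R$.

Fix a minor agent $i$. By (A), she is unserved with probability
$q_i=1-h_i(P)\ge1/2$. Let
\[
 \lambda_{ig}=\frac{h_{ig}\,\ind[g\notin P]}{q_i}\ \le\ 3b_i .
\]
This is a probability vector. We apply Lemma~\ref{lem:switch} to $\lambda_i$
and the distribution of $\omega$ conditioned on $i$ being unserved. Its first
hypothesis holds because every $g\notin P$ satisfies
\[
 \Pr[g\in R\mid i\text{ unserved}]\le u_g/q_i\le1/2 .
\]
Its second hypothesis follows from $H\subseteq P$, (C), and
Lemma~\ref{lem:mass}:
\[
 \lambda_i(R)\le3b_i\cdot7\Delta\le\frac{21\Delta}{4t}<\frac18 .
\]
We obtain probability vectors $\lambda_i^\omega$ on
$H_i\setminus(P\cup R)$, with entries at most $12b_i$ and conditional mean
$\lambda_i$.

For $g\notin R$, now set
\begin{equation}\label{eq:w}
 w^\omega_{ig}=
 \begin{cases}
  \lambda^\omega_{ig} & \text{if $i$ is minor and unserved},\\
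  \frac1{10d_i}\,\ind[g\in L_i] & \text{if $i$ is critical and unserved},\\
  \frac12b_i\,\ind[g\in L_i] & \text{if $i$ is fine}.
 \end{cases}
\end{equation}
All other entries are zero. In every column, the three cases contribute at most
$12/75$, $9/40$, and $1/2$, by Lemma~\ref{lem:scale}(a), (D), and
$\sum_ib_i=1$. These numbers sum to less than one, so $w^\omega$ is a
fractional suballocation of $M\setminus R$.

\subsection{The mechanism}

Given the reports, compute $x$ and classify the agents. Then perform the
following steps.
\begin{enumerate}
\item \emph{Reserve.} If a critical agent exists, draw $\omega$ from
Lemma~\ref{lem:reserve}, assign the goods in $R$ accordingly, and put
$w=w^\omega$. If none exists, assign nothing, and let $w$ have the row $h_i$ for
each secure agent, the row $\frac12b_i\ind[g\in L_i]$ for each loose agent, and
zero rows otherwise. In this case $w\le x$, so $w$ is again a fractional
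suballocation.
\item \emph{Round.} Round $w$ by Lemma~\ref{lem:tu}. One family consists of the
columns. The other consists of the prefixes of each agent's positive
coordinates, in order of decreasing value.
\item \emph{Complete.} Assign the remaining goods by Lemma~\ref{lem:complete}.
\end{enumerate}

\section{Proof of the main theorem}\label{sec:proof}

\subsection{Exact marginals and the ex-ante guarantees}

\begin{proposition}\label{prop:marginals}
The mechanism is well defined and implements $x$.
\end{proposition}
\begin{proof}
It suffices to show that the mean $\bar x$ after the first two steps satisfies
$\bar x\le x$. If there is no critical agent, then $\bar x=w\le x$. Otherwise
$\bar x=z+\E[w^\omega]$, and we check each kind of agent.
\begin{itemize}
\item A major agent has mean $h_i\le x_i$.
\item A minor agent has mean $h_{ig}$ on $P$, and mean
$q_i\lambda_{ig}=h_{ig}$ outside $P$.
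\item A critical agent has mean $x_{ig}$ on $H_i$. She is unserved with
probability $p_i$, so her mean on each low good is at most
$p_i/(10d_i)\le b_i/8$.
\item A coarse or fine agent has mean at most $b_i/2$ on every good.
\end{itemize}
Inactive agents have mean zero. Since $x_{ig}\ge b_i/2$ by \eqref{eq:range}, we
have $\bar x\le x$.
\end{proof}

The classification and the rounding use all reported values. This does not
affect incentives, since the final marginals are always given by \eqref{eq:x}.

\subsection{The ex-post guarantee}

\begin{proposition}\label{prop:value}
In every outcome, every active agent $i$ receives value at least $\beta\tau_i$.
\end{proposition}
\begin{proof}
The rounding step gives agent $i$ value at least $\beta\tau_i$ in either of two
situations.
\begin{enumerate}[label=(\roman*)]
\item The row $w_i$ is a probability vector on $H_i$. Her row sum is preserved,
so she receives a high good.
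\item She is deficient, $w_i$ is supported on $L_i$, and
$v_i(w_i)\ge2\beta\tau_i$. By Lemma~\ref{lem:prefix}, she loses at most
$\beta\tau_i$.
\end{enumerate}
If there is no critical agent, then every secure agent satisfies (i), and every
loose agent satisfies (ii) by \eqref{eq:loose}.

Suppose that a critical agent exists. Major agents, and minor or critical
agents who are served, receive a high good in the reservation step. Coarse
agents receive enough by (B). Unserved minor agents satisfy (i).

Let $i$ be fine. Since $|R|\le2t$, we have
$v_i(L_i\cap R)\le v_i(U_i)<v_i(L_i)/2$. By \eqref{eq:loose} and \eqref{eq:w},
she satisfies (ii).

Finally, let $i$ be critical and unserved. By (C) and
Lemma~\ref{lem:scale}(c),
\[
 |L_i\cap R|\le|R\setminus H|+|H\setminus H_i|
 \le7\Delta+4\Delta_i\le11\Delta_i=\frac{55d_i}{\eps}.
\]
Each of these goods is worth less than $\eps\tau_i/4000$, and
$v_i(L_i)\ge d_i\tau_i$. Hence $v_i(L_i\setminus R)\ge d_i\tau_i/2$, and
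$v_i(w_i)\ge\tau_i/20\ge2\beta\tau_i$. She too satisfies (ii).

Completion only adds goods, so these bounds hold for the final allocation.
\end{proof}

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:rule} and~\ref{prop:marginals} give TIE and the ex-ante
guarantees. Proposition~\ref{prop:value} and Lemma~\ref{lem:aps} give
$v_i(A_i)\ge\beta\tau_i\ge\eps\APS_i/8000$ for active agents. Inactive agents
have APS zero.

For the running time, $x$, the numbers $\tau_i$, and the classification require
only sorting and rational arithmetic. Lemma~\ref{lem:tu} lists polynomially
many outcomes $\omega$. The proof of Lemma~\ref{lem:switch} expresses each
$\lambda_{ig}^\omega$ as a sum of polynomially many explicit rational terms.
We then apply Lemma~\ref{lem:tu} once for each $\omega$. In the completion
step, all unassigned goods can be assigned using the same uniform number in
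$[0,1]$, which splits each outcome into at most $mn$ outcomes. The whole
lottery is therefore listed in polynomial time.
\end{proof}

\subsection{Tightness of the dependence on \texorpdfstring{$\eps$}{epsilon}}
\label{sec:tight}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k\ge2$ be an integer with $\alpha>1/k$. Choose an integer $q\ge2$ so large
that $q/(kq-k+1)<\alpha$, and let $W\ge1$.

Agent $0$ has entitlement $1/k$. There are $(k-1)q$ small agents, each with
entitlement $1/(kq)$. There are $kq$ goods, divided into a set $C$ of $k-1$
goods and a set $F$ of $kq-k+1$ goods. The value of a single good is as
follows.
\[
\begin{array}{l|cc}
 & g\in C & g\in F\\\hline
 \text{agent }0 & 1 & 1/|F|\\
 \text{small agents} & W & 1
\end{array}
\]
Agent $0$ can split $M$ into $k$ bundles of value $1$. A small agent can split
it into $kq$ singletons of value at least $1$. Choosing one of these bundles
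uniformly shows that every APS is at least $1$.

Consider any lottery that is $\alpha$-APS ex-post. Every small agent always
receives a good, so agent $0$ receives at most $q$ goods. If they all came from
$F$, her value would be at most $q/|F|<\alpha$. Thus she always receives a good
from $C$. Writing $v$ for the common valuation of the small agents, we get
\[
 \frac{\E[v(A_0)]}{b_0}\ge kW .
\]
The small agents share value at most $(k-2)W+|F|$, and their total entitlement
is $(k-1)/k$. So some small agent $s$ has
\[
 \frac{\E[v(A_s)]}{b_s}\le V:=\frac{k}{k-1}\bigl((k-2)W+|F|\bigr).
\]
As $W\to\infty$,
\[
 \frac{V}{kW}\to1-\frac1{k-1},
 \qquad
 \frac{V}{v(M)}\to1-\frac1{(k-1)^2}.
\]
For the first claim, take $k=\lceil1/\eps\rceil$. Then $1/k\le\eps<\alpha$ and
$1/(k-1)>\eps$, so $(1-\eps)$-envy-freeness fails for large $W$. For the second
claim, take $k=\lceil1/\sqrt\eps\rceil$ and use the second limit.
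\end{proof}

\section{Necessity and motivation of the techniques}\label{sec:necessity}

\subsection{Symmetric transfers do not suffice}

The direct weighted version of the rule of~\cite{MTW26} is \eqref{eq:x} with
all $\psi_{ik}$ equal to one. It is TIE and approximately envy-free, but it
admits no constant ex-post guarantee for any fixed $\eps$.

To see this, take the instance of Section~\ref{sec:tight}. Every agent
nominates every good in $C$, so the transfers on $C$ cancel and
$x_0(C)=1-1/k$. Agent $0$ therefore misses $C$ with positive probability. If
every small agent then receives a good, her value is at most $q/|F|$, which can
be made arbitrarily small. Under our coefficients, she gains probability on
$C$, and the small agents are repaid with probability on $F$.

\subsection{The choice of benchmark}

For equal entitlements, the guarantee of~\cite{MTW26} holds for the truncated
proportional share (TPS). For entitlement $b_i$, the TPS is the largest $y$
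with $b_i\sum_g\min\{v_i(g),y\}\ge y$. It cannot replace the APS in
Theorem~\ref{thm:main}, even with worse constants.

Take entitlements $(\frac12-\gamma,\frac12-\gamma,2\gamma)$ with
$0<\gamma\le1/8$, and three goods that everyone values at $1$, $1$, and
$\gamma^2$. The first two agents have TPS at least $\gamma/8$. If
$\alpha>8\gamma$, an $\alpha$ fraction of the TPS forces each of them to receive
a good of value $1$ in every outcome. The third agent then gets at most
$\gamma^2$, while her proportional share exceeds $4\gamma$. Thus a constant TPS
guarantee excludes every constant approximation of ex-ante proportionality.

\section{Discussion}

For additive valuations and arbitrary entitlements, the best ex-post APS factor
compatible with ex-ante $(1-\eps)$-envy-freeness is $\Theta(\eps)$, and a
polynomial-time TIE mechanism attains this order. Its marginals depend only on
the agents' top sets. Numerical values are used only to choose the lottery that
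implements them.

Three questions remain. First, our bounds $\eps/8000$ and $\eps$ leave a large
constant gap. Second, if only ex-ante $(1-\eps)$-proportionality is required,
the best factor lies between $\Omega(\eps)$ and $\sqrt\eps$, and we have not
determined its order. Third, if ex-ante fairness is dropped altogether, we do
not know whether a TIE mechanism can guarantee a constant fraction of every
feasible share, as~\cite{BF25} does without incentives.

\section*{AI Methodology Statement}

The results and text of this paper were produced by an AI system.

\end{document}
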